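# Expansions Beyond Order Two for a Minimax: the Exact Smoothness Threshold Almost Everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be the maximum of a jointly $C^k$ family of functions on $\mathbb R^n$ over a compact $m$-dimensional manifold, where $k\ge2$ and $m\ge1$. Taylor expansions of some order greater than two exist almost everywhere for all such $F$ if and only if $k\ge m+2$. For all $k\ge m+2$ the best excess over order two is determined up to a factor less than $2$. It is determined exactly on sets where $F$ coincides with a $C^k$ function.

## 1. Introduction

Our starting point is the minimax problem

$$(P)\qquad \text{minimize } F(x):=\sup_{\alpha\in Q}f_\alpha(x)\quad\text{subject to}\quad \sup_{\beta\in B}g_\beta(x)\le0,\ \ x\in C,$$

with $C\subset\mathbb R^n$ and compact index sets $Q$ and $B$. Luu and Oettli [8] gave higher-order optimality conditions for (P) in terms of lower and upper directional derivatives of the active functions. From order two on, these derivatives do not determine those of $F$ (Kawasaki [7]). This raises the question of the order to which a sup-function itself can be expanded.

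The first order is described by Danskin [4]. If the active index is unique and nondegenerate, then $F$ is as smooth as the data (see [6]). Generic families are studied in [3]. Without such hypotheses, Alexandrov's theorem [1] gives order two almost everywhere. For general $Q$ nothing more is true, since every semiconvex function is locally a maximum of quadratics [12]. For finite-dimensional $Q$, Yomdin [15], [16], [17] has studied $F$ by approximation with semialgebraic functions, and we build on his method.

Let the family be of class $C^k$, and let $Q$ be $m$-dimensional in the sense of Assumption 2.1. Denote by $p(k,m)$ the supremum of the real orders to which every such $F$ can be expanded almost everywhere. For $k\ge m+2$ put

$$\delta(k,m):=\frac{(k-2)\binom{k-2}{m}}{\binom{k-2}{m}+k\sum_{i=0}^{m-1}\binom{k-2}{i}}.$$

We prove, for every $n$, that

$$p(k,m)=2\qquad(2\le k\le m+1),$$

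$$2+\frac{k}{k+m-1}\,\delta(k,m)\ \le\ p(k,m)\ \le\ 2+\delta(k,m)\qquad(k\ge m+2).\tag{1.1}$$

On sets where $F$ coincides with a $C^k$ function, the critical order is exactly $2+\delta(k,m)$. No uniqueness, nondegeneracy or genericity is assumed. At the threshold $k=m+2$ the gain over Alexandrov's theorem is of size $2^{-m}$.

Merely counting the pieces of a semialgebraic approximation suggests the order $k/(m+1)$, which is useless for $k\le 2m+2$. To reach the threshold, we classify the points where $F$ rises above its expansion by all the eigenvalues of a Hessian. Each eigenvalue is then controlled by a Sard-type estimate at its own scale. These $m$ successive estimates produce the binomial sum.

Section 2 contains the basic assumption and three lemmas. Section 3 constructs expansions along subsets. In general such expansions do not imply full ones (see [9]), and Section 4 supplies the full expansions. Section 5 gives the counterexamples.

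## 2. Basic Assumption and Auxiliary Results

**Basic Assumption 2.1:** *$\Omega\subset\mathbb R^n$ is open, and $m\ge1$, $k\ge2$ are integers. There are finitely many maps $\pi_i:[0,1]^m\to Q$ whose images cover $Q$, such that each $f_i(x,t):=f_{\pi_i(t)}(x)$ is of class $C^k$ on $\Omega\times[0,1]^m$.*

This covers $C^k$ families over compact $m$-dimensional manifolds, with or without boundary. By uniformization [2], it also covers compact subanalytic index sets of dimension $m$.

Our assertions are local. Substituting $(1+\sin t_j)/2$ for $t_j$ makes the $f_i$ periodic in $t$. We combine them into $-c+\sum_i\zeta_i(t)(f_i+c)$, where $c\ge|f_i|$ and the $\zeta_i$ are cut-off functions with disjoint supports, each equal to $1$ on a period cube. (Cut-off functions take values in $[0,1]$.) After a cut-off in $x$ and affine changes of variables, we may assume that

$$F(x)=\max_{t\in\mathbb R^m}f(x,t),$$

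where $f$ has bounded continuous derivatives up to order $k$ and the maximum is attained in $[0,1]^m$. Maximizers are always taken in that cube, and we study $F$ on $(0,1)^n$.

**Definition 2.2:** $F$ has an *expansion of order $p$* at $x$ if $F(y)=P(y)+o(|y-x|^p)$ for some polynomial $P$.

Below, $\rho$ is a small parameter with $1/\rho$ an integer, and $\kappa:=\rho^{k-2}$. Constants in $O(\cdot)$ do not depend on $\rho$. The symbol $C_0$ denotes constants depending only on $n,m,k$.

A semialgebraic set or function is called *tame* if the number and degrees of the polynomials describing it are at most $C_0$. The coefficients are unrestricted. We use the following standard facts [5], [17].

- First-order definitions preserve tameness, and tame set-valued maps have tame selections.
- A tame function is $C^2$ outside a tame set with empty interior.
- A tame subset of $\mathbb R$ has at most $C_0$ components, and a tame function of one variable has at most $C_0$ intervals of monotonicity.
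- A tame $d$-dimensional manifold in a ball of radius $R$ has $d$-volume at most $C_0R^d$.

**Lemma 2.3:** *(a) A bounded tame set $S\subset\mathbb R^d$ meets at most $C_0\sum_T\operatorname{vol}_T(\pi_TS)$ closed unit lattice cubes. Here $\pi_T$ runs over the projections onto the coordinate subspaces $T$, and $T=\{0\}$ contributes $1$.*

*(b) Divide the unit cube of $\mathbb R^n$ into $A^n$ equal closed cells. Let $\psi$ be a tame function on a tame subset $X$, with $|\psi|\le1$. With at most $C_0A^{n-1}$ exceptions, each cell either misses $X$ or lies in $X$. In the second case $\psi$ is $C^2$ on the cell, with $|\nabla\psi|\le C_0A$ and $|\nabla^2\psi|\le C_0A^2$.*

**Proof:** (a) The number in question is at most $\operatorname{vol}(S+[-1,1]^d)$. Lines meet a tame set in at most $C_0$ intervals. Hence adding one coordinate segment increases the volume by at most $C_0$ times the volume of the projection along that segment. Iterate this estimate.

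(b) By (a), a tame set with empty interior meets at most $C_0A^{n-1}$ cells. Discard the cells that meet $\partial X$, the set where $\psi$ is not $C^2$, or the boundary of a set $\{|\partial^\beta\psi|>17A^{|\beta|}\}$ with $|\beta|\in\{1,2\}$. No cell can lie inside one of the latter sets, because a finite difference of step $1/(2A)$ would contradict $|\psi|\le1$. □

**Lemma 2.4:** *On a cube $J$ of side $\lambda$, let $|w|\le K\lambda^2$ and let $w+K|x|^2$ be convex. Let $\Lambda\ge1$ and $\ell\le\lambda/\Lambda$. For $x\in J$ outside a set of measure $C_0\lambda^n/\Lambda$, the ball $B(x,\ell)$ lies in the interior of $J$, and on it $w$ is within $C_0\Lambda^2K\ell^2$ of an affine function.*

**Proof:** Let $J$ be centered at $0$, and put $v=w+K|x|^2$. At distance at least $\lambda/\Lambda$ from $\partial J$, the function $v$ is $C_0\Lambda K\lambda$-Lipschitz. So the measure $\Delta v$ has mass at most $C_0\Lambda K\lambda^n$ there. By Fubini's theorem and Chebyshev's inequality, outside a set of the stated size we have $\operatorname{dist}(x,\partial J)\ge3\lambda/\Lambda$ and $\Delta v(B(x,2\ell))\le\Lambda^2K\ell^n$.

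Subtract from $v$ a supporting affine function at $x$. The spherical means of the result are convex in the radius and vanish at radius $0$. They are therefore at most $C_0\ell^{2-n}\Delta v(B(x,2\ell))$ up to radius $2\ell$. The sub-mean-value inequality gives the same bound pointwise on $B(x,\ell)$. □

Fix an integer $A\ge2$. Consider the nested grids of side $\lambda_i=\rho A^{-i}$ in the unit cube, for $0\le i\le L$ with $L=O(\log(1/\rho))$. A *patch* on a cell is a function $G=\gamma+w$, where $\gamma$ is tame and $w$ satisfies the hypotheses of Lemma 2.4 with $K=O(\kappa)$. A *system of patches* has $O(1)$ patches on each cell of each grid. Its *envelope* $\Psi(x)$ is the largest value at $x$ of the patches defined there.

**Lemma 2.5:** *Let $\Lambda$ be a positive integer and $\ell\le\lambda_L/(n\Lambda^3)$. For $x$ outside a set of measure $O(L^2/\Lambda)$, the ball $B(x,\ell)$ lies in the interior of a cell of side $\lambda_L$, and the following holds on this ball. If $G=\gamma+w$ is a patch and $g$ satisfies*

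$$g\le G,\qquad g(x)=\Psi(x),\qquad \nabla^2(g-\gamma)=O(\kappa),$$

*then $\Psi-g=O(\Lambda^6\kappa\ell^2)$.*

**Proof:** Subdivide into cubes of side $\lambda'=\lambda_L/(n\Lambda)$. By Lemma 2.4, we may discard cubes of total measure $O(L/\Lambda)$ so that, on each remaining cube, every $w$ is within $h=O(\Lambda^2\kappa\lambda'^2)$ of an affine function. Absorb that affine function into $\gamma$.

Subdivide again, into cubes of side $\lambda''=\lambda'/\Lambda$. By Lemma 2.3, we may discard a further measure $O(L^2/\Lambda)$ so that each pair of patches satisfies one of the following throughout each remaining cube:

- $\gamma_j-\gamma_i>2h$;
- $\gamma_j-\gamma_i<-2h$;
- $|\gamma_j-\gamma_i|\le2h$ and $\nabla^2(\gamma_j-\gamma_i)=O(\Lambda^4\kappa)$.

Suppose $G_i=\Psi$ somewhere in the cube. Then the first case cannot occur, and in the second case $G_j<G_i$. Hence $\Psi-\gamma_i$ satisfies the hypotheses of Lemma 2.4 on the cube with $K=O(\Lambda^4\kappa)$. Apply that lemma for each such $i$. Then $\Psi-g$ is within $O(\Lambda^6\kappa\ell^2)$ of an affine function on $B(x,\ell)$. It is nonnegative and vanishes at the center, so the assertion follows. □

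## 3. Higher-Order Expansions Along Subsets

In this section and the next, $k\ge m+2$. The following decomposition is modelled on that of Morse [11] and its parametric version [10].

**Lemma 3.1:** *Up to a null set, $(0,1)^n$ is a countable union of sets $E$ with the following property. There are a constant $C$, points $t(x)\in[0,1]^m$, and polynomials $\varphi_x$ of degree less than $k$, such that for $x,x'\in E$,*

$$g_x:=\varphi_x-C|\cdot-x|^k\le F,\qquad g_x(x)=F(x),\tag{3.1}$$

$$|\nabla\varphi_x(x')-\nabla F(x')|\le C\big(|x-x'|+|t(x)-t(x')|\big)^{k-1}.\tag{3.2}$$

**Proof:** *Step 1.* $F$ is semiconvex, so it has an expansion of order two at almost every $x$. Choose a maximizer $t(x)$ at each such point.

If $f_{tt}\ne0$ at $(x,t(x))$, then some diagonal entry is nonzero, say the first. Write $t=(t_1,u)$ and solve $f_{t_1}=0$ locally for $t_1$. Substitution gives a function of $(x,u)$ with gradient $(f_x,f_u)$, so this function is again $C^k$. It is at most $F$, with equality at all chosen points in the neighborhood.

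Repeat this step, passing to countable subcovers. We may then assume that $f\le F$ is a $C^k$ function on a ball in $\mathbb R^n\times\mathbb R^d$, with $d\le m$. The chosen points $z=(x,t)$ form a set $Z$ in a smaller concentric ball, and $f=F$, $f_t=0$, $f_{tt}=0$ on $Z$. At each such point a quadratic in $x$ touches $F$, and hence $f$, from above. The Hessian of the difference is positive semidefinite. Therefore $f_{xt}=0$ on $Z$ as well.

*Step 2.* Put $r=k-1$. Let $Y_z$, $z\in Z$, be polynomial maps with uniformly bounded degrees and coefficients. Suppose that for $z=(x,t)$ and $z'=(x',t')$ in $Z$, and for bounded $s$,

$$\partial_tY_z(x,t)=0,\qquad Y_z(x',s)-Y_{z'}(x',s)=O\big((|z-z'|+|s-t'|)^r\big).\tag{3.3}$$

We claim that, after a countable decomposition of $Z$, there are polynomial maps $\tau_z$ with uniformly bounded degrees and coefficients such that

$$\tau_z(x)=t,\qquad Y_z(x',\tau_z(x'))-Y_{z'}(x',t')=O(|z-z'|^r).$$

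We use induction on $d$, keeping the original distance $|z-z'|$ throughout. The case $d=0$ is (3.3). On the subset where all $t$-derivatives of $Y_z$ of orders $1,\dots,r-1$ vanish at $(x,t)$, take $\tau_z\equiv t$.

Decompose the rest so that, for a fixed $i$ with $1\le i\le r-2$, the following hold on each piece:

- the $t$-derivatives of $Y_z$ of orders $1,\dots,i$ vanish at $(x,t)$;
- one fixed $t$-derivative $h_z$ of order $i$, of one fixed component of $Y_z$, satisfies $|\partial_{t_1}h_z(x,t)|\ge c>0$ (after renumbering the variables).

Let $\vartheta_z$ be the Taylor polynomial of degree $r$ of the implicit solution $t_1$ of $h_z=0$ through $(x,t)$. Put $\tilde Y_z(y,u)=Y_z(y,\vartheta_z(y,u),u)$.

Write $t'=(t_1',u')$, and let $\sigma=|z-z'|+|u-u'|$ be small. On balls of radius $O(\sigma)$ about $t'$, (3.3) and Markov's inequality give

$$h_z(x',\cdot)-h_{z'}(x',\cdot)=O(\sigma^{r-i}).$$

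Consequently $\vartheta_z(x',u)-\vartheta_{z'}(x',u)=O(\sigma^{r-i})$. On the same balls $\partial_tY_{z'}(x',\cdot)=O(\sigma^i)$. Thus the $\tilde Y_z$ satisfy the second condition in (3.3), and they satisfy the first by the chain rule. The induction hypothesis gives maps $\tilde\tau_z$, and we take $\tau_z(y)=(\vartheta_z(y,\tilde\tau_z(y)),\tilde\tau_z(y))$.

*Step 3.* Let $Y_z$ be the full gradient of the Taylor polynomial of $f$ of degree $k-1$ at $z$. Then (3.3) holds, by Step 1 and Taylor's formula. Let $\varphi_x$ be the Taylor polynomial of degree $k-1$ of $y\mapsto f(y,\tau_z(y))$ at $x$. This gives (3.1) for large $C$. Moreover,

$$\nabla f(x',\tau_z(x'))=\nabla f(z')+O(|z-z'|^{k-1}),\qquad \nabla f(z')=(\nabla F(x'),0).$$

Now (3.2) follows from the chain rule. □

Put

$$\omega:=1+\frac{m(k-1)}{k-1-m}.$$

A *box with sides $\lambda,\sigma$* is a product $I\times R$ of closed cubes in $\mathbb R^n$ and $\mathbb R^m$ with these side lengths. The next proof uses the principle behind Davenport–Schinzel bounds [13]: two polynomials that alternate often on an envelope must nearly coincide.

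**Proposition 3.2:** *Let $E$ be as in Lemma 3.1, and let $2<q<2+(k-2)/\omega$. For almost every $x\in E$,*

$$F(y)-\varphi_x(y)=O(|y-x|^q)\qquad(y\in E).$$

**Proof:** Let $\rho=A^{-\nu}$ and $\sigma_i=(\kappa\lambda_i)^{1/(k-1)}$, so that $\sigma_i\ge\lambda_i$. Start with $\rho^{-n-m}$ boxes with sides $\rho,\rho$ covering $[0,1]^{n+m}$.

Consider a box $I\times R$ with sides $\lambda_i,\sigma_i$, and put $X=\{x\in E\cap I: t(x)\in R\}$. The *pattern* $S$ of the box is the set of those of the $A^n$ subcells of $I$ that meet $X$. Call $S$ *thin* if some nonzero polynomial of degree less than $k$ has a zero in each of its cells.

A thin pattern has at most $C_0A^{n-1}$ cells. In this case we cover the points $(x,t(x))$, $x\in X$, by $C_0A^{n-1+m/(k-1)}$ boxes of the next level.

If $S$ is not thin, we retire the box. By compactness, all polynomials $P$ of degree less than $k$ then satisfy

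$$\sup_I|P|=O\big(\max_{J\in S}\min_J|P|\big).\tag{3.4}$$

Let $x,x'\in X$. By (3.2), $\nabla(\varphi_x-\varphi_{x'})=O(\kappa\lambda_i)$ on $X$, and by (3.4) the same holds on $I$. By (3.1), $\varphi_x-\varphi_{x'}$ is at least $-O(\lambda_i^k)$ at $x$ and at most $O(\lambda_i^k)$ at $x'$. Hence $\varphi_x-\varphi_{x'}=O(\kappa\lambda_i^2)$ on $I$.

Now let $x''$ belong to another retired box with the same $I$ and $S$. Each $J\in S$ contains points of both boxes. So $\varphi_x-\varphi_{x''}$ is at least $-O(\kappa\lambda_i^2)$ at one point of $J$ and at most $O(\kappa\lambda_i^2)$ at another. By (3.4), it is $O(\kappa\lambda_i^2)$ on $I$. Therefore the supremum of all $g_x$ belonging to a given pair $(I,S)$ is a patch, with $\gamma$ equal to one of the $\varphi_x$. There are at most $2^{A^n}$ patterns, so we obtain a system of patches with $\Psi\le F$.

The cells of the boxes that survive to level $L$ have total measure at most

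$$\rho^{-m}\big(C_0A^{-(k-1-m)/(k-1)}\big)^L.$$

Choose $\omega'>\omega$ with $q<2+(k-2)/\omega'$, and choose $L$ with $\lambda_L\asymp\rho^{\omega'}$. If $A$ is large, this measure is bounded by a positive power of $\rho$.

Apply Lemma 2.5 with $\Lambda=\lceil\rho^{-\varepsilon}\rceil$ and $\ell=\lambda_L/(n\Lambda^3)$. Let $x\in E$ lie outside the exceptional set and outside the surviving cells. Then $F=\Psi$ on $E\cap B(x,\ell)$. Hence, if $\varepsilon$ is small,

$$F-g_x=O(\Lambda^6\kappa\ell^2)=O(\ell^q)\quad\text{on }E\cap B(x,\ell).$$

The radii $\ell$ are comparable to a geometric sequence in $\nu$, and the exceptional measures are summable. The Borel–Cantelli lemma finishes the proof. □

**Definition 3.3:** A set $E$ with polynomials $\psi_x$, $x\in E$, of degree less than $k$ is *regular of order $q$* if there are a closed set $Z$ and constants $C,r_*>0$ such that, for $x\in E$ and $r\le r_*$,

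$$|F-\psi_x|\le Cr^q\ \text{ on }Z\cap B(x,r),\qquad \operatorname{vol}(B(x,r)\setminus Z)\le(r/8n)^n.$$

By Proposition 3.2 and Lebesgue's density theorem, almost all of $(0,1)^n$ is covered by countably many regular sets of order $q$ with $\psi_x=\varphi_x$. Here $Z$ is the closure of a set from Lemma 3.1.

A polynomial of degree less than $k$ that is bounded by $1$ on half of a ball is bounded by $C_0$ on the whole ball. Hence, for $x,x'$ in a regular set with $|x-x'|=O(\lambda)$,

$$\nabla^i(\psi_x-\psi_{x'})=O(\lambda^{q-i})\quad\text{within distance }O(\lambda)\text{ of }x.\tag{3.5}$$

## 4. Higher-Order Expansions Almost Everywhere

Define

$$\Gamma_0=1,\qquad\Gamma_d=\frac{k+(d-1)\Gamma_{d-1}}{k-1-d}\quad(1\le d\le k-2),$$

$$\theta=1+m\Gamma_m,\qquad\tilde\theta=1+\frac{m}{k-1-m}\Big(k+m-1+\frac{2m}{k}(m-1)\Gamma_{m-1}\Big).$$

By induction, $d\,\Gamma_d=k\sum_{i<d}\binom{k-2}{i}\big/\binom{k-2}{d}$. Therefore $\delta(k,m)=(k-2)/\theta$. A comparison of terms gives $\theta>\omega$ and $\omega<\tilde\theta\le\theta\,(k+m-1)/k$.

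**Theorem 4.1:** *Let Assumption 2.1 hold with $k\ge m+2$, and let $\Phi\in C^k(\Omega)$. At almost every point $x$ of $\{F=\Phi\}$,*

$$F(y)-\Phi(y)=o(|y-x|^p)\quad\text{for all }p<2+\delta(k,m).$$

**Theorem 4.2:** *Let Assumption 2.1 hold with $k\ge m+2$. At almost every point of $\Omega$, $F$ has expansions of all orders $p<2+(k-2)/\tilde\theta$. In particular, the lower bound in (1.1) holds.*

The two proofs share three lemmas. Fix a regular set $E$ of order $q>2$, and put

$$\Lambda=\lceil\rho^{-\varepsilon}\rceil,\qquad D=\Lambda^7,\qquad K=D\kappa.$$

Let $\ell$ be a fixed positive power of $\rho$. Let $\lambda_*$ satisfy $D\ell\le\lambda_*\le\rho$ and $\lambda_*^{q-2}=O(\kappa)$. All statements below are for small $\rho$. Call $x\in E$ *bad* if $F-\psi_x\ge4nK\ell^2$ somewhere in $B(x,\ell)$.

**Lemma 4.3:** *For every bad $x$ there are a point $\hat x\in B(x,2n\ell)$ with $F(\hat x)-\psi_x(\hat x)\ge K\ell^2$, a maximizer $\hat t$ for $\hat x$, and a coordinate, say $x_1$, such that at $(\hat x,\hat t)$,*

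$$f_t=0,\qquad|\partial_1(\psi_x-f)|\le2K\ell,\qquad H:=\nabla_v^2(\psi_x-f)\succeq2Kee^T.\tag{4.1}$$

*Here $v=(x_1,t)$, and $e\in\mathbb R^{1+m}$ is the unit vector of the $x_1$-axis.*

**Proof:** Put $u=F-\psi_x$, and take $y\in B(x,\ell)$ with $u(y)\ge4nK\ell^2$. By the density condition in Definition 3.3, there is $a\in(0,\ell]^n$ such that all points $y+(\pm a_1,\dots,\pm a_n)$ lie in $Z$. At these points $u=O(\kappa\ell^2)$.

Starting from $y$, change the coordinates in turn by $\pm a_i$, always moving to the endpoint with the larger value of $u$. There is a first step in which $u$ drops by more than $2K\ell^2$. The midpoint $\bar y$ of the corresponding segment satisfies $u(\bar y)\ge2K\ell^2$. Hence $u+K|\cdot-\bar y|^2$ attains its maximum over the segment at an interior point $\hat x$, and $u(\hat x)\ge K\ell^2$.

As a function of $v$, $\psi_x-f-K|\cdot-\bar y|^2$ then has a local minimum at $(\hat x,\hat t)$. This gives (4.1). □

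We call $(\hat x,\hat t)$ the *peak* of $x$. The $n$ coordinates are treated separately, so we keep $x_1$ and write $x=(x_1,x^\flat)$. Let $\mu_0\ge\dots\ge\mu_m$ be the eigenvalues of $H$. From now on $A=b^k$ and $B=b^2$, where $b\ge2$ is an integer independent of $\rho$.

**Lemma 4.4:** *Consider a box with sides $\lambda\le\sigma$, where $D\ell\le\lambda\le\lambda_*$.*

*(a) If $\sigma^k=\kappa\lambda^2$, then the peaks in the box with $\mu_j\ge D\sigma^{k-2}$ are covered by $C_0A^{n-1}B^{m-j}$ boxes with sides $\lambda/A,\sigma/B$.*

*(b) Let $r'\le r\le\rho$ and $j<m$, and suppose that*

$$\lambda\ge D\Big(\sigma\,(r'^{\,k-2}/\kappa)^{1/2}+\sigma^{k-1}(\kappa r^{k-2})^{-1/2}\Big).$$

*Then the peaks in the box with $\mu_j\ge Dr^{k-2}$ and $\mu_{j+1}<Dr'^{\,k-2}$ are covered by $C_0A^{n-1}$ boxes with sides $\lambda/A,\sigma$.*

**Proof:** Let $\psi$ be the polynomial $\psi_x$ of one peak in the box. Let $P$ be a Taylor polynomial of $f$ of degree $k-1$ at a point of the box, and put $U=\psi-P$. By (3.5) and (4.1), every peak in the box satisfies

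$$|U_t|\le C\sigma^{k-1},\qquad|\partial_1U|\le C(\sigma^{k-1}+\kappa\lambda),\qquad|\nabla_v^2U-H'|\le C\sigma^{k-2},\tag{4.2}$$

where $H'=H+O(\kappa)ee^T$. In particular, $H/2\preceq H'\preceq2H$ and $H'\succeq Kee^T$.

Let $S$ be the set of points of the box at which (4.2) holds for some symmetric $H'\succeq Kee^T$ that satisfies the given eigenvalue conditions up to a factor $2$. This set is tame and contains the peaks in question.

(a) Rescale the box to a unit cube and divide $U$ by $\sigma^k$. At each point of $S$ we then have:

- $\nabla_vU=O(1)$;
- $\nabla_v^2U\succeq Dee^T-O(1)\,\mathrm{Id}$;
- $\nabla_v^2U\succeq(D/3-O(1))\,\mathrm{Id}$ on some subspace of dimension $j+1$.

The last statement combines the eigenvalue condition, which controls the $t$-components, with $H'\succeq Kee^T$.

Let $T$ be a coordinate subspace of dimension $d$. Take a tame section of the graph of $\nabla_vU|_S$ over $\pi_TS$. Over a subset of full measure it is a $C^1$ manifold of $d$-volume $O(1)$. Its tangent vectors with $dx^\flat=0$ form a space of dimension at least $d-n+1$. They have the form $(dv,\nabla_v^2U\,dv)$.

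If $d\ge n+m-j$, then one such unit vector has $dv$ in the above subspace of dimension $j+1$. For this vector $|dv|=O(1/D)$. So the Jacobian of $\pi_T$ on the section is $O(1/D)$, and $\operatorname{vol}(\pi_TS)=O(1/D)$.

If $T$ is the $x$-space, then every such unit vector satisfies $D\,dx_1^2=O(1)$. Hence $\operatorname{vol}(\pi_TS)=O(D^{-1/2})$. The same bound follows for every $T$ containing the $x$-space.

Each remaining $T$ has at most $n-1$ $x$-directions and dimension at most $n-1+m-j$. Stretch $x$ by $A$ and $t$ by $B\le A$, and apply Lemma 2.3(a). Since $D\to\infty$, this proves (a).

(b) We use the original coordinates. Write $e=H'a+a'$, where $a$ lies in the span of the first $j+1$ eigenvectors of $H'$ and $a'$ is orthogonal to that span. Then

$$e\cdot a=a\cdot H'a\ge K(e\cdot a)^2,\qquad K|a'|^4=K(e\cdot a')^2\le a'\cdot H'a'.$$

It follows that

$$0\le e\cdot a\le1/K,\qquad|a|^2\le2/(\kappa r^{k-2}),\qquad|a'|^2\le2r'^{\,k-2}/\kappa.$$

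Fix $x^\flat$, and take a tame section of the corresponding slice of $S$ over its projection to the $x_1$-axis. Along this section,

$$dx_1=a\cdot d(\nabla_vU)+a'\cdot dv+O(\sigma^{k-2}|a||dv|).$$

Each component of $v$ and of $\nabla_vU$ has total variation at most $C_0$ times its oscillation. By (4.2), the projection therefore has length

$$O\big((\sigma^{k-1}+\kappa\lambda)/K+\sigma^{k-1}(\kappa r^{k-2})^{-1/2}+\sigma(r'^{\,k-2}/\kappa)^{1/2}\big)=O(\lambda/D).$$

Thus the projection of $S$ to the $x$-space has volume $O(\lambda^n/D)$. Apply Lemma 2.3(a) to this projection. □

Put $\lambda(\sigma)=(\sigma^k/\kappa)^{1/2}$, and define $\sigma_*$ by $\lambda(\sigma_*)=\lambda_*$.

**Lemma 4.5:** *Suppose that a set of peaks is covered by $M_*\lambda_*^{1-n}$ boxes with sides $\lambda_*,\sigma_*$. Let $r_0=\rho\ge\sigma_*\ge r_1\ge\dots\ge r_m>0$, and let $s_j\in[r_{j+1},\sigma_*]$ for $0\le j<m$. Put*

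$$M(\sigma)=M_*\prod_{i=1}^m\frac{\sigma_*}{\max(\sigma,r_i)},\qquad h_j=s_j(r_{j+1}^{k-2}/\kappa)^{1/2}+s_j^{k-1}(\kappa r_j^{k-2})^{-1/2}.$$

*Then the corresponding bad points lie in a set of measure*

$$O\Big(\rho^{-8\varepsilon}\Big(M(r_m)\,\ell+\sum_{j<m}M(s_j)\,h_j\Big)\Big).\tag{4.3}$$

**Proof:** The *type* of a peak is the largest $j$ such that $\mu_i\ge Dr_i^{k-2}$ for all $i\le j$. It is well defined because $\mu_0\ge2K$. We treat each type separately, and we stop subdividing as soon as $\lambda<D\ell$.

For type $j<m$, apply Lemma 4.4(a) repeatedly until $\sigma\le s_j$. At scale $\sigma$ use the index $\#\{i\ge1:r_i\ge\sigma\}$, which is at most $j$. Then apply Lemma 4.4(b), with $r=r_j$ and $r'=r_{j+1}$, until $\lambda<Dh_j$. For type $m$ use only part (a).

Consider the number of boxes multiplied by $\lambda^{n-1}$. It grows no faster than $M(\sigma)$, apart from a factor $C_0$ per step and a bounded factor when an $r_i$ or $s_j$ is crossed. There are at most $\log(1/\ell)/\log A$ steps. For large $b$ the accumulated factor is therefore $O(\rho^{-\varepsilon})$.

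The final side length lies between $\ell$ and $D(h_j+\ell)$, where $h_m:=0$. Each bad point is within $2n\ell$ of a final cell. This gives (4.3). □

**Choice of the scales.** Suppose $r_j\le\sigma_*$ has been chosen, with $j<m$. Put $d=m-j$ and $N_j=M(r_j)\lambda(r_j)$. For a small $\eta>0$ set

$$z=N_j^{-2/(k-1-d)}\rho^\eta,\qquad r_{j+1}=zr_j,\qquad s_j=z^{1/2}r_j.\tag{4.4}$$

Then $h_j=2z^{(k-1)/2}\lambda(r_j)$ and $M(s_j)=z^{-d/2}M(r_j)$. Hence

$$M(s_j)h_j\le2\rho^{\eta/2},\qquad N_{j+1}=N_jz^{k/2-d}=N_j^{(d-1)/(k-1-d)}\rho^{O(\eta)}.$$

If $N_j$ is a negative power of $\rho$ and $\eta$ is small, then $z<1$ in this step and in all later ones. Since $\lambda(r_j)=z^{-k/2}\lambda(r_{j+1})$, induction on $d$ gives

$$M(r_m)\lambda(r_j)=N_j^{\Gamma_d}\rho^{O(\eta)}.\tag{4.5}$$

**Proof of Theorem 4.1:** Almost all of $\{F=\Phi\}$ is covered by countably many regular sets of order $k$, with $\psi_x$ the Taylor polynomials of $\Phi$. Fix one of them. Given $2<p<2+(k-2)/\theta$, take $\theta'>\theta$ with $p<2+(k-2)/\theta'$, and put $\ell=\rho^{\theta'}$.

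Use $\lambda_*=\sigma_*=\rho$ and $M_*=O(\rho^{-1-m})$, so that $N_0\asymp\rho^{-m}$. Choose all scales by (4.4). By (4.5), $M(r_m)=\rho^{-\theta+O(\eta)}$. Choose first $\eta$ and then $\varepsilon$ small. Then (4.3) is bounded by a positive power of $\rho$, and $K\ell^2=o(\ell^p)$.

Let $\rho$ run through a geometric sequence. By the Borel–Cantelli lemma, almost every $x$ is bad only finitely often. At such a point, $F(y)-\Phi(y)\le o(|y-x|^p)$.

For the opposite inequality, note that $\theta>\omega$. So Proposition 3.2 applies with some $q>p$. At almost every $x\in\{F=\Phi\}$, the polynomial $\varphi_x-\psi_x$ is $O(|y-x|^q)$ on a set of density one at $x$, and hence in a neighborhood of $x$. Now use (3.1). □

In Theorem 4.2 the regular sets have only the order given by Proposition 3.2, so $\lambda_*$ must be much smaller than $\rho$. The next lemma bridges this gap.

**Lemma 4.6:** *Let $\omega'>1$ and $\eta>0$, and let $b$ be large. Put $\lambda_*=\lambda_L\asymp\rho^{\omega'}$. There are a system of patches with $\Psi\le F$ and a family of at most $\rho^{-1-\eta}\sigma_*^{-m}\lambda_*^{1-n}$ boxes with sides $\lambda_*,\sigma_*$, with the following property. If $x\in[0,1]^n$, $F(x)>\Psi(x)$ and $t$ is a maximizer for $x$, then $(x,t)$ lies in one of the boxes.*

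**Proof:** Start with $\rho^{-n-m}$ boxes with sides $\rho,\rho$. Consider a box $I\times R$ with sides $\lambda_i$ and $\sigma=\rho B^{-i}$, so that $\sigma^k=\kappa\lambda_i^2$. Rescale it to a unit cube and divide all values by $\sigma^k$. On $I\times3R$, the function $f$ then differs from a Taylor polynomial $P$ by at most $C$ in the $C^2$ norm.

Let $\chi\ge0$ be a tame $C^2$ function on the interior of $3R$ that vanishes on $R$ and tends to $\infty$ at the boundary. Put

$$F_R=\max_t(f-\chi),\qquad\gamma_R=\max_t(P-\chi),\qquad W=P-\chi-\gamma_R.$$

Then $\gamma_R$ is tame and continuous, and $|F_R-\gamma_R|\le C$. Also $F_R\le F$, with equality at points that have a maximizer in $R$.

*Step 1.* We show that $F_R-\gamma_R$ is $O(1)$-semiconvex on all but $C_0A^{n-1}$ subcells of $I$. First discard the subcells that meet the set where $\gamma_R$ is not $C^2$.

A maximizer $t$ in the definition of $F_R(x)$ satisfies $-2C\le W\le0$ and $|W_t|\le C$. Call a point with these two properties *singular* if there is no matrix $V$ with $|V|\le C_1$ and

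$$\nabla^2W\big((h,Vh),(h,Vh)\big)\ge-C_1|h|^2\quad\text{for all }h.$$

Let $X$ be the projection of the singular points to $I$, and let $\tau$ be a tame selection of singular points over $X$. Apply Lemma 2.3(b) to $\tau$ and to $W(x,\tau(x))$. The constants of that lemma do not depend on $C_1$.

Suppose a nonexceptional subcell lay in $X$. Then the chain rule would show that $V=\tau'(x)$ has the required properties, provided $C_1$ is large in terms of $A$ and $C$. This is a contradiction. So there are no singular points over the nonexceptional subcells.

At each point $x$ of such a subcell, take a maximizer $t$ for $F_R(x)$ and the corresponding $V$. The function

$$y\mapsto(f-\chi)(y,t+V(y-x))-\gamma_R(y)$$

touches $F_R-\gamma_R$ from below at $x$, and its Hessian there is bounded below by $-O(1)$. This implies the asserted semiconvexity.

*Step 2.* Let the pattern $S$ of the box consist of the subcells containing a point with a maximizer in $R$. For each pair $(I,S)$ that occurs, choose one box $I\times R_S$ with this pattern.

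In each $J\in S$, the difference $\gamma_R-\gamma_{R_S}$ is at least $-2C$ at one point and at most $2C$ at another. So $J$ meets the set $\{|\gamma_R-\gamma_{R_S}|\le2C\}$. By Lemma 2.3(b), with $C_0A^{n-1}$ exceptions, $\gamma_R-\gamma_{R_S}$ is $O(1)$ in $C^2(J)$.

For each $J\in S$, take the maximum of those $F_R$ with pattern $S$ for which $J$ is exceptional in neither step. This maximum is a patch on $J$, with $\gamma=\gamma_{R_S}$. Each $J$ receives at most $2^{A^n}$ patches.

The exceptional subcells of a box give at most $C_0A^{n-1}B^m$ boxes of the next level. For large $b$ we have $C_0^L\le\rho^{-\eta}$, and the stated count follows. □

**Proof of Theorem 4.2:** Given $2<p<2+(k-2)/\tilde\theta$, take $\theta'>\tilde\theta$ with $p<2+(k-2)/\theta'$, and put $\ell=\rho^{\theta'}$. Let $\omega'=\omega+\eta$ and $q=2+(k-2)/\omega'$. Fix one of the regular sets $E$ of order $q$ from Section 3, with $\psi_x=\varphi_x$. Apply Lemma 4.6, and note that $\lambda_*^{q-2}=O(\kappa)$.

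On each finest cell $J$ that meets $E$, add the function $\sup_{x\in E\cap J}g_x$ to the system. By (3.5) it is a patch, and by (3.1) it is at most $F$. Lemma 2.5 shows that, for $x\in E$ outside a set of measure $O(L^2/\Lambda)$,

$$\Psi\le\varphi_x+O(\Lambda^6\kappa\ell^2)<\varphi_x+K\ell^2\quad\text{on }B(x,2n\ell).$$

If such an $x$ is bad, then $F>\Psi$ at its peak. So the peak lies in one of the boxes of Lemma 4.6.

We may therefore use Lemma 4.5 with $M_*=\rho^{-1-\eta}\sigma_*^{-m}$. Since $\sigma_*=\rho(\lambda_*/\rho)^{2/k}$, we have

$$N_*:=M_*\lambda_*=\rho^{-\frac{m^2(k-2)}{k(k-1-m)}+O(\eta)},\qquad M_*\sigma_*^{k-1}/\kappa=\rho^{\,m(k-2)/k+O(\eta)}.$$

Take $s_0=\sigma_*$ and $r_1=z\sigma_*$, where $z=N_*^{-2/(k-2)}\rho^\eta$. Then

$$M(s_0)h_0=N_*z^{(k-2)/2}+M_*\sigma_*^{k-1}/\kappa=O(\rho^{\eta/2}),$$

$$N_1=N_*z^{k/2-m}=N_*^{2(m-1)/(k-2)}\rho^{O(\eta)}.$$

Choose the remaining scales by (4.4). By (4.5),

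$$M(r_m)=\lambda_*^{-1}z^{-k/2}N_1^{\Gamma_{m-1}}\rho^{O(\eta)}=\rho^{-\tilde\theta+O(\eta)}.$$

Choose first $\eta$ and then $\varepsilon$ small. All exceptional measures are then bounded by a positive power of $\rho$, and $K\ell^2=o(\ell^p)$. As before, the Borel–Cantelli lemma gives $F(y)-\varphi_x(y)\le o(|y-x|^p)$ for almost every $x\in E$. The opposite inequality follows from (3.1). □

For problem (P) this has the following consequence.

**Corollary 4.7:** *Under the hypotheses of Theorem 4.2, let $j<2+(k-2)/\tilde\theta$ be a positive integer. For almost every $x_0\in\Omega$ there is a polynomial $P$ of degree at most $j$ with the following properties.*

*(i) The lower and upper directional derivatives of $F$ of each order $i\le j$, as defined in [8], both equal $P^{(i)}(x_0)d^i$ in every direction $d$.*

*(ii) For every real function $h$ and every feasible set containing $x_0$, the point $x_0$ is a strict local minimizer of order $j$ for $F+h$ if and only if it is one for $P+h$.*

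**Proof:** Choose $P$ with $F(y)-P(y)=o(|y-x_0|^j)$. Then (i) follows by induction on $i$, and (ii) is immediate. □

## 5. Sharpness of the Orders

**Theorem 5.1:** *Let $Q=[0,1]^m$ and $k\ge2$. Put $\delta=\delta(k,m)$ if $k\ge m+2$, and $\delta=0$ otherwise. There is a $C^k$ family on $\mathbb R^n\times Q$ such that $\{F=0\}$ has positive measure, and at almost every point of this set $F$ has no expansion of any order $p>2+\delta$.*

It suffices to treat $n=1$ and $k\ge m+1$. The construction nests $m$ staircases of the kind introduced by Whitney [14].

**Lemma 5.2:** *Let $0\le d\le k-1$. If $d=k-1$, let $\Gamma_d$ be an arbitrary positive number. There are $c,C>0$ such that, for all large $N$ (all $N\ge1$ if $d=0$), there are an integer $L\ge cN^{\Gamma_d}$ and smooth functions $U_1,\dots,U_N$ on $\mathbb R\times\mathbb R^d$, $1$-periodic in $x$, with the following properties.*

*(i) Their derivatives of orders $0,\dots,k$ are bounded by $C(\log 3N)^C$.*

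*(ii) $U_\nu(x,t)\ge c\operatorname{dist}(x,L^{-1}\mathbb Z)^2$ everywhere.*

*(iii) Every $x\in L^{-1}\mathbb Z$ satisfies $U_\nu(x,t)=0$ for some $\nu$ and some $t\in[0,1]^d$.*

**Proof:** Put $S(y)=\sin^2\pi y$. For $d=0$ take $U_\nu=S(x-\nu/N)$ and $L=N$.

Let $d\ge1$. Let $M=2^J$ be the largest power of two with $M^{k-1-d}\le N$. If $d=k-1$, require $M\le N^{\Gamma_d}$ instead. Let $U'_\mu$ and $L'$ be given by the case $d-1$, with $M^{d-1}$ functions. Put

$$w=1/(NM^d),\qquad L=NM^{d+1}L'.$$

The recursion for $\Gamma_d$ gives $L\ge cN^{\Gamma_d}$. For $d=k-1$ this follows from $L\ge M$.

*The staircase.* Start with $[0,1]^d$ at level $0$. Divide each cube of level $i-1$ into $2^d$ equal cubes, and shrink these about their centers by the factor $J/(J+1)$. This gives the cubes of level $i$. For $i\le J$ their sides are comparable to $2^{-i}$.

Let $\Delta_i$ be a smooth function supported inside the cubes of level $i-1$. On the $2^d$ children of each such cube, let it take the constant values $j2^{-di}/N$, $0\le j<2^d$. Put

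$$a_0=\nu/N,\qquad a_i=a_{i-1}+\Delta_i.$$

As $\nu$ and the cube of level $J$ vary, $a_J$ takes all values in $w\mathbb Z$ modulo $1$.

In each cube of level $J$, with center $t^0$ and side $s$, put $r=s/(10M)$ and $y=(t_1-t_1^0)/r$. Let $\Delta_{J+1}$ be supported inside these cubes and equal to $wy/M$ on the concentric cubes of side $s/2$. Put $a=a_{J+1}=a_J+\Delta_{J+1}$. All these functions can be chosen so that

$$\partial^\beta\Delta_i=O\big(N^{-1}2^{-di}(J2^i)^{|\beta|}\big).$$

Let $\chi_i$ be a $1$-periodic cut-off function that equals $1$ within distance $2^{-i-3}$ of $\mathbb Z$ and vanishes beyond distance $2^{-i-2}$. Define

$$W(x,t)=S(x-a_0)+\sum_{i=1}^{J+1}\big[S(x-a_i)-S(x-a_{i-1})\big]\chi_i(x-a_{i-1}).$$

On the support of the $i$-th term, $a_{i-1}$ is locally constant and $S'=O(2^{-i})$. So this term has $C^k$ norm $O(N^{-1}J^k2^{i(k-1-d)})$. Hence $W$ has $C^k$ norm $O(J^{k+1})$.

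Put $\xi=\operatorname{dist}(x-a,\mathbb Z)$. We have $a-a_{i-1}=O(2^{-i}/N)$. So if $\chi_i(x-a_{i-1})\ne1$, then $2^{-i}\le16\xi$, and the $i$-th bracket is $O(\xi2^{-i}/N)$. Telescoping gives

$$W=S(x-a)+O(\xi^2/N).$$

For large $N$, therefore, $W$ is comparable to $\xi^2$.

*The inner structure.* Write $t=(t_1,u)$. In each of the cubes of side $s/2$, choose $M^{d-1}$ disjoint columns

$$\{-1<y<M+1,\ \ u\in u_\mu+r(-1,2)^{d-1}\}.$$

Let $\zeta_\mu$ be a cut-off function at scale $r$, supported in the $\mu$-th column and equal to $1$ on $\{0\le y\le M,\ u\in u_\mu+r[0,1]^{d-1}\}$. On that column put

$$V(t)=(w/M)^2\Big(1-\zeta_\mu+\zeta_\mu\,U'_\mu\big(y,(u-u_\mu)/r\big)\Big).$$

Elsewhere put $V=(w/M)^2$. Finally let $U_\nu=W+V$.

Property (i) holds because $(w/M)^2r^{-k}=O\big((M^{k-1-d}/N)^2\big)=O(1)$.

On the columns, $\operatorname{dist}(a,L^{-1}\mathbb Z)=(w/M)\operatorname{dist}(y,L'^{-1}\mathbb Z)$. Hence $V\ge c\operatorname{dist}(a,L^{-1}\mathbb Z)^2$ everywhere. Together with the lower bound for $W$, this gives (ii).

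Modulo $1$, each $x\in L^{-1}\mathbb Z$ has the form $a_J+wy/M$ with $y\in[0,M)\cap L'^{-1}\mathbb Z$. This gives (iii). □

**Proof of Theorem 5.1:** Choose disjoint cubes $Q_i\subset(0,1)^m$, $i\ge1$, and put $\varepsilon_i=2^{-i-4}$. Let $\rho_i>0$ be small. Then $Q_i$ contains $N_i\ge c_i\rho_i^{-m}$ disjoint cubes $t_{i\nu}+\rho_i(-1,2)^m$.

Apply Lemma 5.2 with $d=m$ and $N=N_i$. If $k=m+1$, use $\Gamma_m=i$. This gives functions $U_{i\nu}$, an integer $L_i$, and a constant $c_i'$ in (ii). Let $\zeta$ be a cut-off function supported in $(-1,2)^m$ and equal to $1$ on $[0,1]^m$. Define

$$f(x,t)=\sum_{i,\nu}\rho_i^{k+1/i}\,\zeta\Big(\frac{t-t_{i\nu}}{\rho_i}\Big)\Big[c_i'\frac{\varepsilon_i^2}{L_i^2}-U_{i\nu}\Big(\frac x{\rho_i},\frac{t-t_{i\nu}}{\rho_i}\Big)\Big].$$

The terms have disjoint supports. By (i), the series converges in $C^k$ if the $\rho_i$ are small enough. Since $f(x,0)=0$, we have $F\ge0$.

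Put $\ell_i=\rho_i/L_i$. By (ii), $F(x)>0$ is possible only if $\operatorname{dist}(x,\ell_i\mathbb Z)<\varepsilon_i\ell_i$ for some $i$. Hence $\{F=0\}$ has positive measure. By (iii),

$$F\ge c_i'\,\varepsilon_i^2\,\rho_i^{k-2+1/i}\ell_i^2\quad\text{on }\ell_i\mathbb Z.$$

Also $\ell_i\le C_i\rho_i^{1+m\Gamma_m}$, with $C_i$ and $c_i'$ independent of $\rho_i$. For small enough $\rho_i$ we therefore have $F\ge\ell_i^{2+\delta+o(1)}$ on $\ell_i\mathbb Z$ as $i\to\infty$.

Let $x$ be a density point of $\{F=0\}$. An expansion of order $p$ at $x$ would force $F(y)=o(|y-x|^p)$. But $x$ is within $\ell_i$ of $\ell_i\mathbb Z$ for every $i$. So this is impossible for $p>2+\delta$. □

Theorems 4.2 and 5.1, together with Alexandrov's theorem, prove the statements about $p(k,m)$ in the introduction. Theorem 5.1 also shows that the bound in Theorem 4.1 cannot be raised, even for $\Phi=0$.

**Remarks:** (α) For $m=1$ we have $\tilde\theta=\theta$, so $p(k,1)=k^2/(2k-2)$. For $m=2$ and $k=4$ the theorems give $2/15\le p(4,2)-2\le2/13$. At the threshold,

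$$\delta(m+2,m)=\frac{m}{1+(m+2)(2^m-1)}.$$

(β) There is a second transition near $k=2m$. Let $m\to\infty$ with $k/m\to c$. If $1<c<2$, the ratio $\sum_{i<m}\binom{k-2}{i}\big/\binom{k-2}{m}$ grows exponentially. So $p(k,m)-2$ is positive but exponentially small. If $c>2$, this ratio tends to $1/(c-2)$, and Theorems 4.2 and 5.1 give $p(k,m)\to c$.

(γ) The results apply equally to the constraint function $\sup_\beta g_\beta$ of (P), when it satisfies Assumption 2.1. They hold almost everywhere and make no assertion about a prescribed point, which may be a kink. The exact value of $p(k,m)$ between our two bounds is not determined here for $m\ge2$ and $k\ge m+2$. Nor do we decide whether the endpoint orders are attained when $k\ge m+2$.
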